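\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage{natbib}
\newcommand{\esp}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\ifr}{\mathit{ifr}}
\newcommand{\IFR}{\mathit{IFR}}
\newcommand{\re}{\operatorname{Re}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{Identification and optimal estimation of the infection fatality rate from confirmed cases under proportional testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The probability of dying once infected, or infection fatality rate, is usually thought to require a survey, because many infections are never confirmed. In this work it is estimated from the records of confirmed cases alone. The records come from $J$ regions or periods with different, unknown testing efforts. It is assumed that the course of the disease is the same in all of them, that effort multiplies each person's hazard of detection, and that nobody is undetectable. Detectability has an unknown distribution, which may depend on the outcome.

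The case fatality rate is then an analytic function of the proportion of deaths confirmed on the day of death, and its limit at zero is the infection fatality rate. This identifies the rate when the effort levels accumulate. Under known bounds on the parameters, a finite sample confidence interval is given.

If, in addition, all deaths are confirmed and the fatal cases satisfy a calibration condition, a closed form estimator has error $\exp\{-(2+o(1))\sqrt{w\Gamma}\}$, and no estimator does better in the worst case. Here $w$ is the least detectability of a survivor and $\Gamma$ is an explicit function of the efforts and the case counts. This holds for every design with $\Gamma\gg\log(J\log n)$, where $n$ is the number of cases. In the same model, with finitely many types of survivor and enough effort levels, the interval shrinks polynomially, at the parametric rate if the fatal cases are homogeneous.
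\end{abstract}

\section{Introduction}

The severity of a new disease is best summarized by the probability that an infected person dies of it. This is the infection fatality rate, denoted $\ifr$. Surveillance data bases list only confirmed cases, so most statistical work concerns the case fatality rate instead; see \cite{garske}, \cite{afv} and \cite{gold}. That rate depends on how much testing is done, and it can exceed $\ifr$ by a large and unknown factor.

The starting point of this work is the model of \cite{afv}. They let both the probability of death $p_d$ of a case confirmed on day $d$ and the distribution $F_d$ of its time from confirmation to death change during the epidemic. Among the reasons, they mention that wider testing changes $p_d$ without changing the fatality rate among the infected, and that faster confirmation lengthens the time to death. They also need $F_d(0)>0$, and the distribution they fit to the Argentine data has an extra mass of $0.1$ at zero.

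These three remarks can be put together. A person confirmed on the day of death is someone whom testing missed while alive. Hence $F_d(0)$ measures the lack of testing, and it moves together with $p_d$. The question studied here is whether this joint movement reveals $\ifr$, and how precisely.

Earlier approaches to $\ifr$ without a survey give bounds or rely on a chosen functional form. \cite{mm} and \cite{stoye} obtain bounds from the number and yield of tests. \cite{campbell} ask whether $\ifr$ can be estimated without specific knowledge of how strongly testing favours the infected. In their model it is only partially identified, and priors supply the missing information. \cite{grewelle} and \cite{villa} exploit differences in testing between places, and the idea of extrapolating the case fatality rate to unlimited testing comes from this line of work. Cancer registries have long used the proportion of cases first notified at death to assess their completeness, assuming in effect that survivors are as easy to register as fatal cases \citep{parkin}. In an epidemic with mild infections this assumption is untenable.

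In this work, testing effort is assumed to multiply an individual hazard of detection, as in mixed proportional hazards models \citep{er}. The course of the disease is assumed to be the same under all efforts. The efforts, the numbers of infections and the distributions of detectability are all unknown. If nobody is undetectable and the effort levels accumulate, $\ifr$ is shown to be identified (Theorem \ref{th:id}). Within this model, the answer to the question of \cite{campbell} is therefore positive. Under known bounds on the parameters, a confidence interval (C.I.) is constructed that is valid in finite samples and shrinks when the efforts are varied enough (Theorem \ref{th:ci}).

The main result, Theorem \ref{th:main}, determines how precisely $\ifr$ can be known. Its upper bound further assumes that all deaths are confirmed and that the fatal cases satisfy a calibration condition. The efforts and the case counts enter through one number $\Gamma$, found by solving a linear system. For $n$ cases in $J$ regions or periods, with $\Gamma\gg\log(J\log n)$, the minimax error is
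$$\exp\{-(2+o(1))\sqrt{w\Gamma}\},$$
where $w$ is the least detectability of a survivor. It is attained by a weighted harmonic mean of the observed case fatality rates, and knowing the efforts would not improve the exponent. For suitably many evenly spread efforts, $\Gamma$ is an explicit multiple of $\log n$ (Theorem \ref{th:ell}). The worst case rate is thus slow. However, the C.I.\ shrinks polynomially when there are finitely many types of survivor and enough effort levels (Theorem \ref{th:fin}).

Unequal detectability is a known obstacle to estimating a population size \citep{link,mao}. The closest rate appears in the estimation of a support size, where \cite{wy} find an error of the same square root exponential form, with different constants in their upper and lower bounds. Those problems use repeated captures, whereas here each person is seen at most once. The stability of extrapolation to a finite point from known arguments is studied by \cite{bg} for completely monotone functions and by \cite{hov} for discrete data. Here the extrapolation is to infinity and the arguments are unknown. Pairing a linear estimator with a two point lower bound follows \cite{dl}. The linear system is the one solved by \cite{km} to construct reflectionless potentials, and the factorization in Lemma \ref{le:alg} is borrowed from that theory.

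\section{Proposed estimators}

\subsection{Main definitions and notation}

A \emph{regime} is a region or a period in which the testing effort is constant. Regime $j$ has effort $\theta_j>0$, for $j=1,\dots,J$.

Each infected person has an outcome, a day of death if the outcome is fatal, and a nonnegative, integrable \emph{detectability curve} over the time since infection. Their joint distribution is unknown and is the same in every regime. Given these, the person's hazard of being confirmed is $\theta_j$ times the curve. A fatal infection that is still unconfirmed when the day of death begins is confirmed with probability $\beta\in(0,1]$, and is then recorded with delay $0$. The following notation is used:
\begin{itemize}
\item $\ifr\in(0,1)$ is the probability that an infection is fatal, and $\kappa=(1-\ifr)/\ifr$.
\item $W$ is the area under the curve of a survivor, and $\nu$ is $\kappa$ times the distribution of $W$.
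\item $V_k$ is the area under the curve of a fatal case up to the end of the $(k+1)$-th day before death, and $L_k(z)=\esp e^{-zV_k}$. Thus $V_0\ge V_1\ge\cdots$.
\item $c_j$ is the number of confirmed cases in regime $j$, and $n=\sum_jc_j\ge3$.
\item $p_j$ is the probability that a confirmed case of regime $j$ dies.
\item $F_j$ is the distribution function of the number of days from confirmation to death, among confirmed cases of regime $j$ who die.
\end{itemize}
A \emph{model} is a choice of $\ifr$, $\beta$, the efforts and the distributions of $W$ and $(V_k)$.

Under effort $\theta$, a fatal infection is confirmed with probability $b(\theta)=1-(1-\beta)L_0(\theta)$, and a survivor with probability $1-\esp e^{-\theta W}$. Therefore
\begin{equation}\label{eq:F}
F_j(k)=1-\frac{1-L_k(\theta_j)}{b(\theta_j)},\qquad p_j=\frac1{1+o(\theta_j)},
\end{equation}
where the odds of survival among confirmed cases are
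\begin{equation}\label{eq:o}
o(\theta)=\frac1{b(\theta)}\int(1-e^{-\theta v})\,\nu(dv).
\end{equation}

As in \cite{afv}, the $c_j$ are treated as non-random and the records as independent. Outcomes are taken to be resolved; imperfect records are discussed in Section \ref{sec:conc}. Let $H_j(k)=p_jF_j(k)$, and let $\hat H_j(k)$ be the proportion of the cases of regime $j$ who died within $k$ days of confirmation. Put $\Delta_j=\sup_k|\hat H_j(k)-H_j(k)|$.

\subsection{Identification of $\boldsymbol{ifr}$}

Survivors with $W=0$ leave no trace in the data, so they must be excluded. Consider the following assumption:

\medskip
\noindent\textbf{A1}: $W>0$ and $V_0>0$ with probability one.
\medskip

The proofs of all the results are in the Appendix.

\begin{theorem}\label{th:id}
If \textbf{A1} holds, there is a real analytic function $\Psi$ on $(0,1)$, not depending on the efforts, such that
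$$p_j=\Psi(F_j(0))\ \text{ for all } j,\qquad \lim_{y\downarrow0}\Psi(y)=\ifr .$$
Suppose moreover that there is a sequence of regimes whose efforts take infinitely many values in a compact subset of $(0,\infty)$. Then every model that satisfies \textbf{A1} and gives the same pairs $(F_j(0),p_j)$ has the same $\ifr$, whatever its efforts and its $\beta$.
\end{theorem}

A simple example shows the mechanism. Let $\beta=1$, let $V_0$ and $W$ be constant, and suppose that $F_1(0)=0.09$ and $F_2(0)=0.3$. Since $F_j(0)=e^{-\theta_jV_0}$, the first regime tests twice as hard as the second. Then \eqref{eq:o} gives $\kappa=o(\theta_2)^2/\{2o(\theta_2)-o(\theta_1)\}$. Doubling the effort less than doubles the number of survivors found, and the shortfall shows how many remain.

\subsection{A confidence interval for $\boldsymbol{ifr}$}

Uniform statements need bounds on the parameters. The regimes are numbered so that $c_1=\max_jc_j$, and the unit of effort is fixed by $\theta_1=1$.

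\medskip
\noindent\textbf{A2}: For known constants $w>0$ and $M\ge4$,
$$W\ge w,\qquad V_0\in[1/M,M],\qquad \theta_j\in[1/M,M],\qquad \beta\ge1/M,\qquad \ifr\ge1/M .$$

The first bound says that, in regime 1, every survivor has probability at least $1-e^{-w}$ of being confirmed. Let $\mathcal M$ be the class of models satisfying \textbf{A2}.

Fix $\alpha\in(0,1)$. A model is called \emph{compatible} with the data if
\begin{equation}\label{eq:comp}
\sum_{j=1}^Jc_j\Delta_j^2\le J/\alpha .
\end{equation}
The C.I.\ over a class of models is the smallest closed interval that contains the $\ifr$ of every compatible model in the class. Let $\mathcal E$ be the event that the true model is compatible.

The information in a design is measured as follows. Given efforts $\theta=(\theta_j)$ and positive weights $N=(N_j)$, let $u$ solve the positive definite system
\begin{equation}\label{eq:sys}
\frac{u_j}{N_j}+\sum_{i=1}^J\frac{u_i}{\theta_i+\theta_j}=1,\qquad j=1,\dots,J,
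\end{equation}
and define $\Gamma(\theta,N)=\sum_ju_j$. Write $\Gamma=\Gamma(\theta,c)$ for its value at the true efforts and the case counts. By Lemma \ref{le:alg}, $\Gamma$ is positive and is less than twice the sum of the \emph{distinct} efforts. It can be large only if there are many different efforts.

\begin{theorem}\label{th:ci}
Assume \textbf{A2}.

\noindent$(i)$ $\prob(\mathcal E)\ge1-\alpha$. On $\mathcal E$, the C.I.\ over any class containing the true model covers $\ifr$.

\noindent$(ii)$ Along any sequence of case counts and models in $\mathcal M$ with $\Gamma-\frac M2\log J\to\infty$, the length of the C.I.\ over $\mathcal M$ is bounded on $\mathcal E$ by a non-random sequence tending to $0$.
\end{theorem}

\subsection{An optimal estimator for $\boldsymbol{ifr}$}

To obtain the exact rate, the delays are used to estimate the efforts. This requires a calibration condition:

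\medskip
\noindent\textbf{A3}: $\beta=1$, and there are a known $q\ge0$ and known lags $k(\varepsilon)$, $0<\varepsilon<1$, such that $V_{k(\varepsilon)}$ takes its values in an interval of length $\varepsilon$ and $\esp V_{k(\varepsilon)}\ge\varepsilon^q/M$.
\medskip

The condition on the lags holds with $q=0$ and $k(\varepsilon)=0$ if $V_0$ is constant. It also allows $V_0$ to have any distribution, provided that all fatal cases are hard to detect long before death. For instance, it holds with $q=1$ if $V_k\le A\rho^k$ and $\esp V_k\ge\rho^k/A$ for all $k$, with known $\rho\in(0,1)$ and $A\ge1$ such that $A^2/\rho\le M$. It places no restriction on the survivors. Let $\mathcal M_0$ be the class of models satisfying \textbf{A2} and \textbf{A3}.

Set $\varepsilon=(\log n)^{-5}$, $k=k(\varepsilon)$ and $N_j=\varepsilon^{2q}c_j/J^2$. The estimator is computed in three steps.
\begin{enumerate}
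\item Let $\hat p_j$ be the observed case fatality rate in regime $j$, truncated below at $1/M$. Let $\hat F_j(k)=\hat H_j(k)/\hat p_j$, truncated below at $e^{-M^2}$.
\item Let $\hat\theta_j$ be the point of $[1/M,M]$ nearest to $\log\hat F_j(k)/\log\hat F_1(k)$. If the denominator vanishes, let $\hat\theta_j=1$.
\item Let $\hat u$ solve \eqref{eq:sys} for $(\hat\theta,N)$, put $\hat\Gamma=\sum_j\hat u_j$, and define
\begin{equation}\label{eq:est}
\IFR=\Big(\max\Big\{1,\sum_{j=1}^J\frac{\omega_j}{\hat p_j}\Big\}\Big)^{-1},\qquad
\omega_j=\frac{\hat u_je^{w\hat\theta_j}}{\sum_i\hat u_ie^{w\hat\theta_i}}.
\end{equation}
\end{enumerate}
The denominator of $\omega_j$ is positive by Lemma \ref{le:an}. The weights add up to one but may be negative, which allows $\IFR$ to fall below every observed case fatality rate.

From now on, $C$ denotes positive constants that depend only on $w$, $M$, $q$ and $\alpha$ and may change from line to line.

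\begin{theorem}\label{th:main}
$(i)$ If \textbf{A2} and \textbf{A3} hold, then on $\mathcal E$
\begin{equation}\label{eq:up}
|\IFR-\ifr|\le C(1+\hat\Gamma)\,e^{-2\sqrt{w\hat\Gamma}}
\qquad\text{and}\qquad \hat\Gamma\ge\Gamma-C\log(J\log n).
\end{equation}
The length of the C.I.\ over $\mathcal M_0$ is at most twice the first bound.

\noindent$(ii)$ Take any model in $\mathcal M$ with $2/M\le\ifr\le1/2$. There are two models in $\mathcal M$, differing from it only in $\ifr$ and in the distribution of $W$, such that every estimator has error at least
$$\frac{e^{-2\sqrt{w\Gamma}}}{C(1+\Gamma)}$$
with probability at least $1/3$ under one of them.
\end{theorem}

The two models in $(ii)$ belong to $\mathcal M_0$ if the given one does. Consequently, along any sequence of efforts and case counts with $\Gamma/\log(J\log n)\to\infty$, the minimax error over the models of $\mathcal M_0$ with those efforts is
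\begin{equation}\label{eq:rate}
\exp\{-(2+o(1))\sqrt{w\Gamma}\}.
\end{equation}
Here the minimax error is the smallest error that can be guaranteed with probability $1-\alpha$, for a fixed $\alpha<1/3$. The lower bound also applies to estimators that know the efforts and the distribution of $(V_k)$, so not knowing them costs nothing in the leading exponent.

If the efforts are known, one may take $\hat\theta=\theta$ and $q=0$. Then \eqref{eq:up} needs only \textbf{A2} and $\beta=1$: the proof applies with the maps $\tau$ and $h$ equal to the identity.

\section{Two scenarios}

\subsection{Efforts spread over an interval}

In the first scenario $\Gamma$ can be evaluated. Let
$$K(a)=\int_0^1\frac{dt}{\sqrt{(1-t^2)(1-a^2t^2)}}$$
be the complete elliptic integral of the first kind.

\begin{theorem}\label{th:ell}
Fix $a\in[1/M,1)$. Let the efforts be equally spaced from $\theta_1=1$ to $\theta_J=a$, and let $c_j=n/J$. If $n\to\infty$, $J/\log n\to\infty$ and $\log J=o(\log n)$, then
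$$\Gamma=(1+o(1))\frac{\log n}{2K(a)}.$$
Hence the hypothesis of Theorem \ref{th:ci}$(ii)$ holds, and the minimax error under \textbf{A2} and \textbf{A3} is
$$\exp\Big\{-(1+o(1))\sqrt{\frac{2w\log n}{K(a)}}\Big\}.$$
\end{theorem}

This error decreases faster than every power of $1/\log n$ and more slowly than every power of $1/n$. Since $K(1/2)\approx1.69$ and $K(0)\approx1.57$, a twofold range of efforts gives almost the same exponent as an arbitrarily wide range with the same maximum.

\subsection{Finitely many types of survivor}

In the second scenario the survivors fall into finitely many types, such as asymptomatic, mild and severe. The C.I.\ does not use this fact, and it remains valid over all of $\mathcal M_0$.

\begin{theorem}\label{th:fin}
Fix $J$ and a model in $\mathcal M_0$ in which $W$ takes $r$ values and there are at least $2r+1$ distinct efforts. There is a constant $C'$, depending on the model and on $\alpha$ but not on the case counts, such that on $\mathcal E$ the C.I.\ over $\mathcal M_0$ has length at most
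$$C'\,(\min_jc_j)^{-1/(2q+2)}.$$
For $q=0$ this is the parametric rate.
\end{theorem}

\section{Concluding remarks}\label{sec:conc}

Changes in testing make the case fatality rate and the delay distribution vary together. Under proportional testing and the conditions of Theorem \ref{th:id}, this variation determines the infection fatality rate. Under \textbf{A2} and \textbf{A3}, the best precision is given by \eqref{eq:rate} for all designs with $\Gamma\gg\log(J\log n)$, and it is attained by \eqref{eq:est}.

In a running epidemic some outcomes are unresolved and some illnesses straddle a change of regime. The upper bounds use the sampling model only through the inequality $\esp\Delta_j^2\le1/c_j$. Suppose that such imperfections move $\hat H_j$ by at most a known $\eta_j$. By Minkowski's inequality, Theorems \ref{th:ci}, \ref{th:main}$(i)$ and \ref{th:fin} then remain true with $c_j$ replaced throughout by $(c_j^{-1/2}+\eta_j)^{-2}$.

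Several limitations should be noted. First, identification rests on effort acting proportionally and on a common course of the disease. Differences in age, treatment, variant or eligibility for testing must be removed by stratification. Second, \textbf{A3} can fail, for example if long delays are due to a few long and easily detected illnesses. Under \textbf{A2} alone, Theorems \ref{th:ci} and \ref{th:main}$(ii)$ apply, but the exact rate is not determined here. Third, the constants $C$ are far from optimized, no algorithm is given for the endpoints of the C.I., and the methods have not been tried on simulated or real data.

\section*{Appendix}
\renewcommand{\thesubsection}{\Alph{subsection}}
\setcounter{subsection}{0}
\subsection{Proofs}

Two classical facts are recalled. First, an empirical distribution function based on $c$ independent observations is at uniform distance greater than $y$ from the true one with probability at most $2e^{-2cy^2}$ \citep{massart}. Second, a nonzero real combination of $r$ functions $e^{-tv}$ with distinct real $t$ has at most $r-1$ real zeros, counted with multiplicity \citep{ks}.

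The Laplace transform of a function or measure on $[0,\infty)$ is denoted by $\Lap$, and the unit mass at $v$ by $\delta_v$. Norms of functions are taken on $(0,\infty)$. Put $I=[1/M,M]$.

\medskip
\noindent\textbf{Proof of Theorem \ref{th:id}.}
By \eqref{eq:F}, $F_j(0)=x(\theta_j)$ and $p_j=p(\theta_j)$, where
$$x=\frac{\beta L_0}{1-(1-\beta)L_0},\qquad p=\frac1{1+o}.$$
Both functions are real analytic on $(0,\infty)$. By \textbf{A1}, $L_0$ decreases from $1$ to $0$ with negative derivative, and hence so does $x$. Thus $\Psi=p\circ x^{-1}$ is real analytic on $(0,1)$. As $\theta\to\infty$, \textbf{A1} gives $b(\theta)\to1$ and $o(\theta)\to\kappa$, so $\Psi(0+)=\ifr$.

For the second claim, the values $F_j(0)$ accumulate inside $(0,1)$. The functions $\Psi$ of the two models agree at these values. By the identity theorem they agree on $(0,1)$, and so do their limits at $0$. \qed

\medskip
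The next two lemmas concern the system \eqref{eq:sys} for arbitrary $\theta\in I^J$ and positive $N$. Write
$$\gamma=\Gamma(\theta,N),\qquad P(v)=\sum_ju_je^{-\theta_jv},\qquad m(z)=1-\sum_j\frac{u_j}{z+\theta_j},$$
so that $m=1-\Lap P$ in the right half plane.

\begin{lemma}\label{le:alg}
$(a)$ $m(\theta_j)=u_j/N_j$, and
\begin{equation}\label{eq:var}
\gamma=\|P\|_2^2+\sum_j\frac{u_j^2}{N_j}=\min_{g\in L^2}\Big\{\|g\|_2^2+\sum_jN_j\big(1-\Lap g(\theta_j)\big)^2\Big\}>0.
\end{equation}
$(b)$ $\sum_ju_j^2/N_j\le M/2$, and $|m(z)|\le1$ for $\re z\ge0$.

\noindent$(c)$ There are distinct values $t_1,\dots,t_r$ among the $\theta_j$, and real $\zeta_i$ with $|\zeta_i|<t_i$, such that
$$m(-z)=\prod_{i=1}^r\frac{z-\zeta_i}{z-t_i},\qquad \gamma=\sum_{i=1}^r(t_i-\zeta_i).$$
$(d)$ $\Gamma(\theta,N)$ is nondecreasing in each $N_j$ and is at most $\sum_jN_j$. For $\lambda\ge1$,
$\Gamma(\theta,\lambda N)\le\Gamma(\theta,N)+\frac M2\log\lambda$.
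\end{lemma}

\begin{proof}
$(a)$ The first claim restates \eqref{eq:sys}. Multiplying \eqref{eq:sys} by $u_j$ and summing gives the first expression for $\gamma$, which is positive because $u\ne0$. The functional in \eqref{eq:var} is strictly convex. Its stationarity equation is $g(v)=\sum_jN_j(1-\Lap g(\theta_j))e^{-\theta_jv}$, which $P$ satisfies.

$(b)$ and $(c)$. Let $t_1<\dots<t_r$ be the distinct efforts at which $m\ne0$, and let $\rho_i=\sum_{j:\theta_j=t_i}u_j^2/N_j>0$. The poles of $m(-z)=1+\sum_ju_j/(z-\theta_j)$ are exactly the $t_i$. The rational function $m(z)m(-z)$ is even, tends to $1$ at infinity, and has simple poles at $\pm t_i$. By $(a)$, its residue at $t_i$ is $\rho_i$. Hence
$$m(z)m(-z)=S(z^2),\qquad S(y)=1+\sum_{i=1}^r\frac{2t_i\rho_i}{y-t_i^2}.$$
Since $S(0)=m(0)^2\ge0$, it follows that $\sum_i2\rho_i/t_i\le1$, so $\sum_i\rho_i\le M/2$. For real $y$, $|m(iy)|^2=S(-y^2)\le1$, and the maximum principle completes $(b)$.

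The function $S$ goes from $S(0)\ge0$ to $-\infty$ on $[0,t_1^2)$, and from $+\infty$ to $-\infty$ on each $(t_{i-1}^2,t_i^2)$. So it has one zero in each of these $r$ intervals, and no others. The numerator of $m(-z)$ is monic of degree $r$, and the squares of its roots $\zeta_i$ are the zeros of $S$. After relabelling, the $\zeta_i$ are therefore real with $|\zeta_i|<t_i$. Comparing coefficients of $1/z$ gives the formula for $\gamma$.

$(d)$ The first two claims follow from \eqref{eq:var}, the second by taking $g=0$. Differentiating \eqref{eq:sys} shows that the derivative of $\Gamma(\theta,\lambda N)$ with respect to $\log\lambda$ is $\sum_ju_j^2/(\lambda N_j)$, with $u$ computed at $\lambda N$. By $(b)$ this is at most $M/2$.
\end{proof}

\begin{lemma}\label{le:an}
$(a)$ Let $R\ge\max\{2M,\gamma\}$ and $\Omega_R=\{z:|z|\le R,\ \re z\ge1/R\}$. If $f$ is analytic near $\Omega_R$, then
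$\big|\sum_ju_jf(\theta_j)\big|\le CR\,\sup_{\Omega_R}|f|$.

\noindent$(b)$ $\|P\|_\infty+\|P\|_1\le C(1+\gamma)$.

\noindent$(c)$ $P(-w)>0$. If $\gamma\ge1$, then $P(-w)\ge e^{2\sqrt{w\gamma}}/C$.

\noindent$(d)$ There is a continuous $Q$ on $[0,\infty)$ with $(\delta_0-P)*(\delta_0+Q)=\delta_0$ and
$1+\int_0^w|Q|\le e^{Mw+2\sqrt{w\gamma}}$.
\end{lemma}

\begin{proof}
Since $\zeta_i^2\le t_i^2$, one has $|z-\zeta_i|^2-|z-t_i|^2\le2(t_i-\zeta_i)\re z$. By Lemma \ref{le:alg}$(c)$,
\begin{equation}\label{eq:mb}
|m(-z)|\le\exp\Big\{\frac{\gamma\re z}{\operatorname{dist}(z,I)^2}\Big\},\qquad\re z\ge0,\ z\notin I .
\end{equation}
By the residue theorem, $\sum_ju_jf(\theta_j)=\frac1{2\pi i}\oint f(z)m(-z)\,dz$ along a contour around $I$.

$(a)$ Take the boundary of $\Omega_R$ as the contour. The exponent in \eqref{eq:mb} is at most $4M^2$ on its vertical side and at most $4$ on its arc.

$(b)$ Part $(a)$ with $f(z)=e^{-vz}$ and $R=2M+\gamma$ bounds $\|P\|_\infty$. Using instead the contour at distance $1/(2M)$ from $I$ gives $|P(v)|\le Ce^{C\gamma-v/(2M)}$. So $\int_T^\infty|P|\le C$ for some $T\le C(1+\gamma)$. Also $\int_0^T|P|\le\sqrt{T\gamma}$ by \eqref{eq:var}.

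$(c)$ For $|z|>M$,
$$\log m(-z)=\sum_{l\ge1}g_lz^{-l},\qquad g_l=\frac1l\sum_i(t_i^l-\zeta_i^l).$$
Here $g_1=\gamma$ and $0\le g_l\le\gamma M^{l-1}$. So the coefficients of $m(-z)$ in powers of $1/z$ are at least those of $e^{\gamma/z}$. This means that $\sum_ju_j\theta_j^l\ge\gamma^{l+1}/(l+1)!$ for every $l\ge0$. Therefore
$$P(-w)\ge\sum_{l\ge0}\frac{\gamma^{l+1}w^l}{l!\,(l+1)!}=\sqrt{\gamma/w}\;I_1(2\sqrt{w\gamma}),$$
where $I_1$ is the modified Bessel function. The claim follows from $I_1(y)\sim e^y/\sqrt{2\pi y}$.

$(d)$ Write $1/m(z)=1+\sum_{l\ge0}a_lz^{-l-1}$ and put $Q(v)=\sum_la_lv^l/l!$. By the bounds on $g_l$, the $|a_l|$ are at most the corresponding coefficients of $e^{\gamma/(z-M)}$. Hence
$$|Q(v)|\le e^{Mv}\sum_{l\ge0}\frac{\gamma^{l+1}v^l}{l!\,(l+1)!}.$$
For large real $z$, $1+\Lap Q(z)=1/m(z)$, which gives the convolution identity. Finally,
$1+\int_0^w|Q|\le e^{Mw}\sum_{l\ge0}(w\gamma)^l/l!^2\le e^{Mw+2\sqrt{w\gamma}}$.
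\end{proof}

\noindent\textbf{Proof of Theorem \ref{th:ci}.}
$(i)$ Integrating the first classical fact gives $\esp\Delta_j^2\le1/c_j$. Markov's inequality then gives $\prob(\mathcal E)\ge1-\alpha$. Coverage on $\mathcal E$ holds by definition.

$(ii)$ Suppose the claim fails. Then along a subsequence there is a second model in $\mathcal M$, marked by a tilde, such that $|\ifr-\widetilde{\ifr}|$ is bounded away from $0$ and
\begin{equation}\label{eq:two}
\sum_j\frac{c_j}J\sup_k|H_j(k)-\tilde H_j(k)|^2\le\frac4\alpha .
\end{equation}
Pass to a further subsequence along which, in both models, $\ifr$ and $\beta$ converge, the distribution of $V_0$ converges weakly on $I$, and that of $W$ converges weakly on $[w,\infty]$. The functions $x,p,\tilde x,\tilde p$ of the proof of Theorem \ref{th:id} then converge uniformly on a complex neighbourhood of each compact subinterval of $(0,\infty)$. The limits of $x$ and $\tilde x$ decrease from $1$ to $0$ with negative derivative. So $\tilde x^{-1}$ and $\tilde\Psi$ converge uniformly on a complex neighbourhood of each compact subinterval of $(0,1)$.

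It follows that $f=p-\tilde\Psi\circ x$ converges uniformly near $I$ to a function $f^*$ that is real analytic on $(0,\infty)$. Since $W\ge w$ and $V_0\ge1/M$ also hold in the limit, $f^*(\infty)=\lim(\ifr-\widetilde{\ifr})\ne0$. Thus $f^*$ is not identically zero. Choose a bounded neighbourhood of $I$, symmetric about the real axis, on whose boundary $f^*$ does not vanish. Let $r$ be the number of zeros of $f^*$ inside. By Hurwitz's theorem, $f$ eventually has $r$ zeros there. Let $\Pi$ be the real monic polynomial with these zeros. By the maximum principle applied to $\Pi/f$, the ratio $|\Pi/f|$ is bounded on $I$, uniformly along the subsequence.

By \textbf{A2}, $p_j,\tilde p_j\ge M^{-2}$, and all $F_j(0)$ and $\tilde F_j(0)$ lie in a fixed compact subinterval of $(0,1)$. On that interval $\tilde\Psi$ is uniformly Lipschitz. Hence
$$|f(\theta_j)|\le|p_j-\tilde p_j|+|\tilde\Psi(\tilde F_j(0))-\tilde\Psi(F_j(0))|$$
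is at most a fixed multiple of $\sup_k|H_j(k)-\tilde H_j(k)|$. By \eqref{eq:two}, $\sum_j(c_j/J)\Pi(\theta_j)^2$ stays bounded.

Now define $g$ by $1-\Lap g(z)=\Pi(z)/(z+1)^r$. It is a combination of the functions $v^le^{-v}$, $l<r$, with bounded coefficients. By \eqref{eq:var}, $\Gamma(\theta,c/J)$ stays bounded. But Lemma \ref{le:alg}$(d)$ gives $\Gamma(\theta,c/J)\ge\Gamma-\frac M2\log J\to\infty$, a contradiction. \qed

\medskip
The estimated efforts are biased, and the bias may be far larger than the sampling error. The next lemma shows that the bias is an analytic change of variable, close to the identity on a large disc. This is why it does not affect the rate.

\begin{lemma}\label{le:cal}
Assume \textbf{A2} and \textbf{A3}. Let $0<\varepsilon<1/M$, $k=k(\varepsilon)$, $\Lambda=-\log L_k$ and $\tau=\Lambda/\Lambda(1)$.

\noindent$(a)$ $\tau$ is analytic for $|z|<1/\varepsilon$, where $|\tau(z)-z|\le4\varepsilon(|z|^2+|z|)$. Also $\tau(I)\subset I$.

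\noindent$(b)$ Let $y_j\in[e^{-M^2},1]$ satisfy $|y_j-F_j(k)|\le d_j$. Then the point of $I$ nearest to $\log y_j/\log y_1$, taken as $1$ if $y_1=1$, is within $C\varepsilon^{-q}(d_1+d_j)$ of $\tau(\theta_j)$.
\end{lemma}

\begin{proof}
$(a)$ Let $\bar v=\esp V_k$. Since $V_k$ is nonnegative and lies in an interval of length $\varepsilon$, its variance satisfies $\mathbb V(V_k)\le\min\{\varepsilon^2/4,\varepsilon\bar v\}$. For $|z|\le1/\varepsilon$,
$$|\esp e^{-z(V_k-\bar v)}-1|\le|z|^2\,\mathbb V(V_k)\le1/4 .$$
So $\Lambda$ is analytic there and $|\Lambda(z)-\bar vz|\le2\varepsilon\bar v|z|^2$. In particular $\Lambda(1)\ge\bar v/2\ge\varepsilon^q/(2M)$, and the bound on $\tau$ follows. On $[0,\infty)$, $\Lambda$ is increasing and concave with $\Lambda(0)=0$. Hence $\tau(\theta)$ lies between $1$ and $\theta$.

$(b)$ Since $\beta=1$, $F_j(k)=L_k(\theta_j)\ge e^{-M^2}$. Thus $|\log y_j+\Lambda(\theta_j)|\le e^{M^2}d_j$. If $e^{M^2}d_1\le\Lambda(1)/2$, the error of the ratio is at most $2e^{M^2}(d_j+Md_1)/\Lambda(1)$, and projecting on $I$ does not increase it. Otherwise $\varepsilon^{-q}d_1\ge1/C$, and the claim holds because both points lie in $I$.
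\end{proof}

\noindent\textbf{Proof of Theorem \ref{th:main}.}
$(i)$ Since $\Gamma,\hat\Gamma\le n$, it may be assumed that $n$ exceeds any given constant $C$. Put $R=2M\log n$. For any efforts $\theta'\in I^J$, Lemma \ref{le:alg}$(d)$ gives
$$\Gamma(\theta',N)\le\Gamma(\theta',c)\le\Gamma(\theta',c/n)+\tfrac M2\log n\le R .$$
So Lemma \ref{le:an}$(a)$ applies with this $R$ to both $(\theta,N)$ and $(\hat\theta,N)$. Note also that $\varepsilon R^4\le C$.

Consider any compatible model in $\mathcal M_0$. One has $|\hat p_j-p_j|\le\Delta_j$ and $|\hat F_j(k)-F_j(k)|\le C\Delta_j$. Lemma \ref{le:cal}$(b)$, the inequality $c_j\le c_1$ and \eqref{eq:comp} give
\begin{equation}\label{eq:noise}
\sum_jN_j\big\{\Delta_j^2+(\hat\theta_j-\tau(\theta_j))^2\big\}\le\frac C{J^2}\sum_j(c_j\Delta_j^2+c_1\Delta_1^2)\le C .
\end{equation}
By Lemma \ref{le:cal}$(a)$, $|\tau(z)-z|\le C\varepsilon R^2\le1/(2R)$ for $|z|\le R+2$. By Rouch\'e's theorem, each point of modulus less than $R+1$ has exactly one preimage under $\tau$ in $|z|<R+2$. This defines an analytic inverse $h$, with $h(\tau(\theta_j))=\theta_j$ and
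\begin{equation}\label{eq:h}
\max\{|\tau(z)-z|,|h(z)-z|\}\le C\varepsilon R^2\le\frac1{2R},\qquad|z|<R+1 .
\end{equation}

\emph{The error bound.} Let $\hat P$ and $\hat m$ correspond to $(\hat\theta,N)$. Put $\hat o_j=1/\hat p_j-1$ and $\hat\kappa=\sum_j\omega_j\hat o_j$, so that $|\IFR-\ifr|\le|\hat\kappa-\kappa|$. Since $o=\kappa-\Lap\nu$,
\begin{align*}
\hat P(-w)(\hat\kappa-\kappa)={}&\sum_j\hat u_je^{w\hat\theta_j}\{\hat o_j-o(h(\hat\theta_j))\}\\
&-\sum_j\hat u_jf(\hat\theta_j)-\int\hat P(v-w)\,\nu(dv),
\end{align*}
where $f(z)=e^{wz}\{\Lap\nu(h(z))-\Lap\nu(z)\}$. The three terms are bounded in turn.

By \eqref{eq:h} and Cauchy's estimate, $o\circ h$ is Lipschitz on $I$ with constant $C$. Hence
$$|\hat o_j-o(h(\hat\theta_j))|\le C\Delta_j+C|\hat\theta_j-\tau(\theta_j)|.$$
The Cauchy--Schwarz inequality, Lemma \ref{le:alg}$(b)$ and \eqref{eq:noise} bound the first term by $C$.

For $\re z\ge1/(2R)$, the fact that $\nu$ is supported on $[w,\infty)$ gives
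$$|e^{wz}(\Lap\nu)'(z)|\le\int ve^{-(v-w)\re z}\,\nu(dv)\le\kappa(w+2R).$$
With \eqref{eq:h}, this yields $|f|\le C\varepsilon R^3$ on $\Omega_R$. By Lemma \ref{le:an}$(a)$, the second term is at most $C\varepsilon R^4\le C$ in absolute value.

The third term is at most $\kappa\|\hat P\|_\infty\le C(1+\hat\Gamma)$ in absolute value, by Lemma \ref{le:an}$(b)$.

If $\hat\Gamma\ge1$, Lemma \ref{le:an}$(c)$ now gives the first inequality in \eqref{eq:up}. If $\hat\Gamma<1$, that inequality is trivial. It has been proved for every compatible model in $\mathcal M_0$, so it also bounds the length of the C.I.

\emph{The bound on $\hat\Gamma$.} On $\mathcal E$, the above applies to the true model. Let $u$, $P$ and $\gamma$ correspond to $(\theta,N)$. By \eqref{eq:var}, $\int P\hat P\le(\gamma+\hat\Gamma)/2$, so
$$\frac{\gamma-\hat\Gamma}2\le\gamma-\int_0^\infty P\hat P=\sum_ju_j\hat m(\theta_j).$$
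Write
$$\hat m(\theta_j)=\hat m(\hat\theta_j)+\{\hat m(\tau(\theta_j))-\hat m(\hat\theta_j)\}+\{\hat m(\theta_j)-\hat m(\tau(\theta_j))\}.$$
The first part equals $\hat u_j/N_j$ and contributes at most $M/2$, by Cauchy--Schwarz and Lemma \ref{le:alg}$(b)$. That lemma also gives $|\hat m'(z)|\le1/\re z$. So the second part contributes at most $C$, by Cauchy--Schwarz and \eqref{eq:noise}. By \eqref{eq:h}, $|\hat m-\hat m\circ\tau|\le C\varepsilon R^3$ on $\Omega_R$, so the third part contributes at most $C$, by Lemma \ref{le:an}$(a)$. Thus $\hat\Gamma\ge\gamma-C$. Finally, $\gamma\ge\Gamma-\frac M2\log(J^2\varepsilon^{-2q})$ by Lemma \ref{le:alg}$(d)$.

\medskip
$(ii)$ Let $P$, $m$ and $Q$ correspond to $(\theta,c)$, and put $B=e^{Mw+2\sqrt{w\Gamma}}$. Consider the finite signed measure
$$\sigma=(\delta_0-P)*(\delta_0+Q\mathbf 1_{[0,w]})*(\delta_0-\delta_w).$$
It has total mass $0$ and, by Lemma \ref{le:an}$(d)$, coincides with $\delta_0$ on $[0,w)$. So $\xi=\delta_0-\sigma$ is supported on $[w,\infty)$ and has total mass $1$. By Lemma \ref{le:an}$(b)$ and $(d)$, its total variation is at most $CB(1+\Gamma)$. Moreover,
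\begin{equation}\label{eq:xi}
\Big|\int(1-e^{-\theta_jv})\,\xi(dv)\Big|=|\Lap\sigma(\theta_j)|\le B|m(\theta_j)| .
\end{equation}

Let $\xi=\xi^+-\xi^-$ be the Jordan decomposition. For a small constant $\eta>0$, set
$$s=\frac\eta{B(1+\Gamma)},\qquad\nu^\pm=\nu+s\xi^\pm .$$
The measures $\nu^\pm$ define two models, all other components being unchanged. Since $1\le\kappa\le M/2-1$, their masses $\kappa^\pm$ lie in $[1,M/2]$ for small $\eta$. So both models belong to $\mathcal M$. Since $\kappa^+-\kappa^-=s$, their infection fatality rates differ by at least $s/M^2$.

The two models have the same $F_j$. Their odds \eqref{eq:o} lie in $[1-e^{-w/M},M^2]$ and, by \eqref{eq:xi}, differ by at most $MsB|m(\theta_j)|$ in regime $j$. The Kullback--Leibler divergence between the two distributions of the data is therefore at most
$$Cs^2B^2\sum_jc_jm(\theta_j)^2\le C\eta^2,$$
by Lemma \ref{le:alg}$(a)$ and $(b)$. For small $\eta$, Pinsker's inequality bounds their total variation distance by $1/3$. No estimate can be at distance less than $s/(2M^2)$ from both rates. So the two probabilities of an error at least that large add up to at least $2/3$. \qed

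\medskip
\noindent\textbf{Proof of Theorem \ref{th:ell}.}
Write $K=K(a)$. The proof uses the classical equilibrium potential of $[a,1]$ in the right half plane \citep[see][]{st}. For $s\in(a,1)$, let
$$\mu(ds)=\frac{ds}{\pi K\sqrt{(s^2-a^2)(1-s^2)}},\qquad G(z,s)=\log\Big|\frac{z+s}{z-s}\Big|,$$
and put $U(z)=\int G(z,s)\,\mu(ds)$. The density of $\mu$ is in $L^{3/2}$, so $U$ is continuous and $\int G(y,s)^2\mu(ds)$ is bounded for $y\in[a,1]$. Also $U$ vanishes on the imaginary axis and at infinity.

Substituting $s^2$ for the variable of integration gives
$$\int2s\,\mu(ds)=\frac1K,\qquad
\frac d{dz}\int\log\frac{z+s}{z-s}\,\mu(ds)=-\frac1{K\sqrt{(z^2-a^2)(z^2-1)}} .$$
The derivative has purely imaginary boundary values on $(a,1)$. So $U$ is constant on $[a,1]$, with value $K^{-1}\int_1^\infty\{(y^2-a^2)(y^2-1)\}^{-1/2}dy=1$. Furthermore, $U(y)\sim1/(Ky)$ as $y\to+\infty$. Fix $\eta\in(0,1/2)$.

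\emph{Lower bound on $\Gamma$.} Let $m$ correspond to $(\theta,c)$. By Lemma \ref{le:alg}, $m(\theta_j)^2\le MJ/(2n)$, and by Cauchy's estimate $|m^{(r)}|/r!\le a^{-r}$ on $[a,1]$. Given $y\in[a,1]$, interpolate $m$ at $r=\lceil\eta\log n\rceil$ consecutive efforts whose span contains $y$. The Lebesgue constant of $r$ equally spaced nodes is at most $2^r$. Hence, for large $n$,
$$|m(y)|\le2^r\sqrt{\frac{MJ}{2n}}+\Big(\frac r{a(J-1)}\Big)^r\le n^{-1/2+\eta}.$$
The function $\log|m|+(\frac12-\eta)(\log n)U$ is subharmonic in the right half plane with $[a,1]$ removed. It is nonpositive on the boundary and tends to $0$ at infinity, so it is nonpositive throughout. Since $\log m(y)\sim-\Gamma/y$ as $y\to+\infty$, it follows that $\Gamma\ge(\frac12-\eta)(\log n)/K$.

\emph{Upper bound on $\Gamma$.} Let $\lambda=(\frac12+\eta)\log n$ and $r=\lceil\lambda\mu([a,1])\rceil$. Let $a=s_0<\dots<s_r=1$ divide $[a,1]$ into intervals of equal $\mu$-mass, which is at most $1/\lambda$. Then $2\sum_is_i\le\lambda/K+O(1)$. Define
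$$\mathcal B(z)=\prod_{i=0}^r\frac{z-s_i}{z+s_i}.$$
For $y\in[a,1]$, the function $G(y,\cdot)$ is positive, increases up to $y$ and decreases after it. Set aside one interval containing $y$. Its contribution to $U(y)$ is $o(1)$ uniformly in $y$, by Cauchy--Schwarz. On each other interval, $\lambda\int G(y,s)\mu(ds)$ is at most the value of $G(y,\cdot)$ at the endpoint nearest to $y$, and these endpoints are distinct. Hence
$$-\log|\mathcal B(y)|=\sum_iG(y,s_i)\ge\lambda(1-o(1)),$$
so $n\mathcal B^2\le1$ on $[a,1]$ for large $n$.

By partial fractions, $\mathcal B=1-\Lap g$ with $g(v)=\sum_ia_ie^{-s_iv}$ and $\sum_ia_i=2\sum_is_i$. Since $\Lap g(s_i)=1$, one has $\|g\|_2^2=\sum_ia_i$. Then \eqref{eq:var} gives $\Gamma\le\lambda/K+O(1)$.

Letting $\eta\to0$ proves the formula for $\Gamma$. The remaining claims follow from $\log J=o(\log n)$ and \eqref{eq:rate}. \qed

\medskip
\noindent\textbf{Proof of Theorem \ref{th:fin}.}
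Put $d=2\{J/(\alpha\min_jc_j)\}^{1/2}$ and $\varepsilon=d^{1/(q+1)}$. It may be assumed that $\varepsilon<1/M$. On $\mathcal E$, consider another compatible model in $\mathcal M_0$, marked by a tilde. Then $\sup_k|H_j(k)-\tilde H_j(k)|\le d$ for all $j$. Apply Lemma \ref{le:cal}$(b)$ with $y_j=\tilde F_j(k(\varepsilon))$, and Lemma \ref{le:cal}$(a)$ to both models. This gives $|\tilde\theta_j-\theta_j|\le C(\varepsilon+\varepsilon^{-q}d)\le C\varepsilon$. Since $\tilde o$ is Lipschitz on $I$ with constant $C$,
\begin{equation}\label{eq:close}
|\tilde o(\theta_j)-o(\theta_j)|\le C\varepsilon\quad\text{for all }j .
\end{equation}

Consider functions of the form $g(v)=a_0+\sum_ja_je^{-\theta_jv}$. Using $2r$ distinct efforts, there is a nonzero such function $g_+$ with a double zero at each value of $W$. By the second classical fact it has no further zeros. Normalized by $g_+(0)=1$, it is nonnegative. Using $2r+1$ distinct efforts, there is a nonzero $g_-$ with the same double zeros and a simple zero at $w/2$. Again it has no further zeros. Normalized by $g_-(0)=1$, it is nonpositive on $[w,\infty)$.

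For either function, $1-g(v)=\sum_ja_j(1-e^{-\theta_jv})$ and $\int g\,d\nu=0$. Therefore
$$\tilde\kappa-\kappa=\sum_ja_j\{\tilde o(\theta_j)-o(\theta_j)\}+\int g\,d\tilde\nu .$$
The coefficients $a_j$ depend only on the true model. By \eqref{eq:close}, $g_+$ gives $\tilde\kappa-\kappa\ge-C'\varepsilon$ and $g_-$ gives $\tilde\kappa-\kappa\le C'\varepsilon$. Since $|\widetilde{\ifr}-\ifr|\le|\tilde\kappa-\kappa|$, the result follows. \qed

\begin{thebibliography}{99}

\bibitem[Alvarez et al.(2021)]{afv} Alvarez, A., Fragal\'a, M. and Valdora, M. (2021). An unbiased estimator of the case fatality rate. arXiv:2109.03087.

\bibitem[Brown and Grabovsky(2024)]{bg} Brown, H. J. and Grabovsky, Y. (2024). On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178.

\bibitem[Campbell et al.(2022)]{campbell} Campbell, H., de Valpine, P., Maxwell, L., de Jong, V. M. T., Debray, T. P. A., Jaenisch, T. and Gustafson, P. (2022). Bayesian adjustment for preferential testing in estimating infection fatality rates, as motivated by the COVID-19 pandemic. \emph{Annals of Applied Statistics} 16. arXiv:2005.08459.

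\bibitem[Donoho and Liu(1991)]{dl} Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, III. \emph{Annals of Statistics} 19.

\bibitem[Elbers and Ridder(1982)]{er} Elbers, C. and Ridder, G. (1982). True and spurious duration dependence: the identifiability of the proportional hazard model. \emph{Review of Economic Studies} 49.

\bibitem[Garske et al.(2009)]{garske} Garske, T. et al. (2009). Assessing the severity of the novel influenza A/H1N1 pandemic. \emph{BMJ} 339.

\bibitem[Goldwasser et al.(2025)]{gold} Goldwasser, J., Hu, A. J., Bilinski, A., McDonald, D. J. and Tibshirani, R. J. (2025). Estimating time-varying epidemic severity rates with adaptive deconvolution. arXiv:2510.16180.

\bibitem[Grewelle and De Leo(2020)]{grewelle} Grewelle, R. and De Leo, G. (2020). Estimating the global infection fatality rate of COVID-19. medRxiv preprint.

\bibitem[Hovsepyan(2021)]{hov} Hovsepyan, N. (2021). On the optimal analytic continuation from discrete data. arXiv:2106.01471.

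\bibitem[Karlin and Studden(1966)]{ks} Karlin, S. and Studden, W. J. (1966). \emph{Tchebycheff Systems: With Applications in Analysis and Statistics}. Interscience.

\bibitem[Kay and Moses(1956)]{km} Kay, I. and Moses, H. E. (1956). Reflectionless transmission through dielectrics and scattering potentials. \emph{Journal of Applied Physics} 27.

\bibitem[Link(2003)]{link} Link, W. A. (2003). Nonidentifiability of population size from capture-recapture data with heterogeneous detection probabilities. \emph{Biometrics} 59.

\bibitem[Manski and Molinari(2021)]{mm} Manski, C. F. and Molinari, F. (2021). Estimating the COVID-19 infection rate: anatomy of an inference problem. \emph{Journal of Econometrics} 220. arXiv:2004.06178.

\bibitem[Mao and Lindsay(2007)]{mao} Mao, C. X. and Lindsay, B. G. (2007). Estimating the number of classes. \emph{Annals of Statistics} 35.

\bibitem[Massart(1990)]{massart} Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability} 18.

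\bibitem[Parkin and Bray(2009)]{parkin} Parkin, D. M. and Bray, F. (2009). Evaluation of data quality in the cancer registry: principles and methods. Part II. Completeness. \emph{European Journal of Cancer} 45.

\bibitem[Saff and Totik(1997)]{st} Saff, E. B. and Totik, V. (1997). \emph{Logarithmic Potentials with External Fields}. Springer.

\bibitem[Stoye(2020)]{stoye} Stoye, J. (2020). Bounding infection prevalence by bounding selectivity and accuracy of tests: with application to early COVID-19. arXiv:2008.06178.

\bibitem[Villa et al.(2020)]{villa} Villa, M., Myers, J. F. and Turkheimer, F. (2020). COVID-19: recovering estimates of the infected fatality rate during an ongoing pandemic through partial data. Preprint.

\bibitem[Wu and Yang(2019)]{wy} Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Annals of Statistics} 47. arXiv:1504.01227.

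\end{thebibliography}
\end{document}
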